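\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,booktabs,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\let\epsilon=\varepsilon
\let\phi=\varphi
\newcommand{\CSP}{\textnormal{\textsc{CSP}}}
\newcommand{\BCSP}{\textnormal{\textsc{Boolean CSP}}}
\newcommand{\SAT}{\textnormal{\textsc{CNF-Sat}}}
\newcommand{\DNFCSP}{\textnormal{\textsc{$k$-DNF-CSP}}}
\newcommand{\KK}{\mathcal{K}}

\title{On the Subexponential-Time Equivalence of CSP and CNF-Sat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Exhaustive search takes about $2^n$ steps both for \BCSP, whose constraints are tables of allowed tuples, and for \SAT. Kanj and Szeider proved that a subexponential-time algorithm for the first problem solves the second, on $m$ clauses, in time $2^{\epsilon n}m^{c(\epsilon)}$ for every $\epsilon>0$. The degree $c(\epsilon)$ grows as $\epsilon$ shrinks, even if the assumed algorithm has a fixed degree.

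We remove this loss. For every $c\geq 1$, \BCSP\ is solvable in time $2^{o(n)}|I|^c$ if and only if \SAT\ is solvable in time $2^{o(n)}m^c$. Such an algorithm would also give subexponential time for \CSP\ over arbitrary domains, and for 0-1 integer programs with bounded coefficients, even if $O(n)$ of the inequalities may be violated. In the setting where the degree may depend on $\epsilon$, we extend the theorem of Kanj and Szeider from clauses to disjunctions of terms of bounded width.

Our main reduction uses $2^{O(1/\epsilon)}n$ variables to obtain tables with $2^{\epsilon n}$ tuples. We show that the exponential dependence on $1/\epsilon$ is necessary for reductions that translate each clause independently of the formula.
\end{abstract}

\section{Introduction}

The Constraint Satisfaction Problem (\CSP) and the satisfiability problem for CNF formulas (\SAT) describe solutions in opposite ways. A constraint lists the tuples that it allows, whereas a clause names the one tuple that it forbids. For bounded arity the difference is immaterial. For unbounded arity it is exponential, since a clause with $w$ literals allows $2^w-1$ tuples. It is therefore not clear that a fast algorithm for \CSP\ is of any use for \SAT.

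Kanj and Szeider~\cite[Theorem~1]{KS13} proved that if \BCSP\ is solvable in nonuniform subexponential time, then so is \SAT\ (see also the journal version with de Haan~\cite{HKS15}). Their proof shortens the clauses by Schuler's branching procedure~\cite{Schuler05,CIP06}, which creates $m^{O(1/\epsilon)}$ subproblems to reach width $\epsilon n$. Even from an algorithm for \BCSP\ with running time $2^{o(n)}|I|^{O(1)}$, it gives only the bounds $2^{\epsilon n}m^{O(1/\epsilon)}$ for \SAT.

The gap between these bounds and $2^{o(n)}m^{O(1)}$ has recently become important. In October 2026, preprints by OpenAI and by Anthropic reported subexponential-time algorithms for \textsc{3-CNF-Sat}, contrary to the Exponential Time Hypothesis; see the accounts in~\cite{LV26,Molter26}. (We do not use these algorithms.) One hypothesis that survives is \emph{SAT-ETH}, which states that \SAT\ has no $2^{o(n)}m^{O(1)}$-time algorithm. It follows from $\mathrm{FPT}\neq\mathrm{W}[1]$, and it implies $\mathrm{FPT}\neq\mathrm{W}[2]$~\cite[Theorem~3]{LV26}. The bounds $2^{\epsilon n}m^{O(1/\epsilon)}$ are not known to contradict it. In this paper we show that SAT-ETH is exactly the statement that \CSP\ has no subexponential-time algorithm.

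\paragraph{Results}
Our main result turns the theorem of Kanj and Szeider into a uniform equivalence that preserves the degree of the polynomial factor.
\begin{enumerate}
\item For every $c\geq1$, \BCSP\ is solvable in time $2^{o(n)}|I|^c$ if and only if \SAT\ is solvable in time $2^{o(n)}m^c$ (Theorem~\ref{thm:main}). Consequently, \CSP\ over arbitrary domains is solvable in subexponential time if and only if SAT-ETH fails (Theorem~\ref{thm:domain}).
\end{enumerate}
The reduction is short and does not branch. It adds a linear number of variables that are shared by all clauses. The same idea applies to every class of Boolean constraints in which the effect of $b$ consecutive variables can be efficiently summarized in $o(b)$ bits. We call such classes \emph{compressible}. Examples are cardinality constraints, parity constraints, and linear inequalities with bounded coefficients.
\begin{enumerate}\setcounter{enumi}{1}
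\item If \BCSP\ is solvable in subexponential time, then for every compressible class one can decide in time $2^{o(n+t)}|I|^{O(1)}$ whether some assignment violates at most $t$ of the given constraints (Theorem~\ref{thm:global}). The number of constraints is unrestricted.
\end{enumerate}
These results assume an algorithm of fixed degree. A different argument strengthens the conclusion of Kanj and Szeider under the nonuniform hypothesis, in which the degree may depend on $\epsilon$.
\begin{enumerate}\setcounter{enumi}{2}
\item For every fixed $k$, \BCSP\ is solvable in nonuniform subexponential time if and only if the satisfiability of conjunctions of $k$-DNF formulas is (Theorem~\ref{thm:dnf}). The theorem of Kanj and Szeider is the forward direction for $k=1$.
\end{enumerate}
Finally, we determine how many variables a reduction like the one behind Result~1 needs.
\begin{enumerate}\setcounter{enumi}{3}
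\item To translate each clause, independently of the formula, into tables with fewer than $2^{\epsilon n}$ tuples, $2^{\Theta(1/\epsilon)}n$ Boolean variables are necessary and sufficient, for small $\epsilon$ and large $n$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Preliminaries}

\subsection{Constraints and formulas}

A \CSP\ instance $I$ has $n$ variables, a domain of $d\geq2$ values, and a set of constraints $(S,R)$. The \emph{scope} $S$ is a nonempty sequence of distinct variables, and the \emph{table} $R$ lists the tuples allowed on $S$. A \emph{solution} is an assignment that gives every scope an allowed tuple, and $I$ is \emph{consistent} if it has a solution. As in~\cite{KS13}, the size of $I$ is $|I|=\sum_{(S,R)}|S|\,|R|$. \BCSP\ is the case of the domain $\{0,1\}$. We tacitly delete variables that occur in no scope and values that occur in no table (keeping at least two values), and we reject instances with an empty table.

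For a CNF formula, $n$ denotes the number of variables and $m$ the number of clauses. Clauses are nonempty and contain no variable twice, so a formula has at most $nm$ literals. For inputs of any other kind, $|I|$ is the length of the encoding. Logarithms are to base~2, and algorithms run on a deterministic random-access machine.

\subsection{Subexponential time}

We use effective little-$o$ notation: $o(n)$ stands for a function that is eventually at most $n/\mu(n)$, where $\mu$ is computable, nondecreasing and unbounded. A problem on $n$ Boolean variables is solvable in (uniform) \emph{subexponential time} if it is solvable in time $2^{o(n)}|I|^c$ for some constant $c$, which we call the \emph{degree}. For \CSP\ the bound is $d^{o(n)}|I|^c$.

Time $2^{o(n)}|I|^c$ is achievable if and only if some algorithm, given $I$ and a positive integer $\ell$, runs in time
\begin{equation}\label{eq:ell}
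f(\ell)\,2^{n/\ell}\,|I|^c
\end{equation}
for a computable function $f$~\cite[Chapter~16]{FG06}. To pass from~\eqref{eq:ell} to the first form, one lets $\ell$ grow so slowly with $n$ that $f(\ell)$ is at most $n$ and can be computed in $n$ steps. The same holds with any other parameter in place of $n$. Factors polynomial in $n$ do not affect the degree.

A problem is solvable in \emph{nonuniform subexponential time} if for every $\epsilon>0$ there are a constant $c(\epsilon)$ and an algorithm with running time $O(2^{\epsilon n}|I|^{c(\epsilon)})$. This is the sense in which the theorem of~\cite{KS13} solves \SAT.

\smallskip
We end the section with the work closest to our methods. Naming subformulas by new variables goes back to Tseitin~\cite{Tseitin68}, and tabulating all functions of a given type on small blocks is the ``Four Russians'' idea~\cite{ADKF70}. Small blocks are used by Chen and Williams~\cite{CW19} in reductions to \textsc{Orthogonal Vectors}, and by Abboud et al.~\cite{ABDN18} to reduce sparse threshold circuits to CNF formulas. In the latter work the input has linear size, so each gate can have new variables of its own. Our inputs may have exponentially many constraints. Section~\ref{sec:dnf} combines Schuler's procedure with the sunflower branching of Impagliazzo, Paturi and Zane~\cite{IPZ01}. We are not aware of an earlier uniform version of the theorem of Kanj and Szeider.

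\section{Equivalence of \CSP\ and \SAT}\label{sec:main}

A long clause can be shortened by cutting it into pieces and naming each piece by a new variable. If every clause is cut in its own way, the number of new variables grows with $m$. We instead cut all clauses along one partition of the variables into blocks of constant size $b$. A block supports fewer than $3^b$ clauses, so linearly many names suffice. Every clause then has width at most $\lceil n/b\rceil$, which is short enough to be written as a table.

\begin{lemma}\label{lem:block}
Let $F$ be a CNF formula, let $b\geq1$ be an integer, and put $r=\lceil n/b\rceil$. There is a \BCSP\ instance $I$ that is consistent if and only if $F$ is satisfiable, has between $n$ and $3^br$ variables, and satisfies
\[
|I|\leq r2^rm+r(b+1)6^b .
\]
It can be computed in time at most this bound times a polynomial in $n+b$.
\end{lemma}

\begin{proof}
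Partition the variables of $F$ into $r$ blocks of size at most $b$. For every clause $E$ whose variables lie in one block, $I$ has a variable $y_E$. If $E$ consists of a single positive literal $x$, we identify $y_E$ with $x$. This gives between $n$ and $3^br$ variables.

For every other $E$, add a \emph{defining constraint} on $y_E$ and the variables of $E$, which states that $y_E$ is the truth value of $E$. It has arity at most $b+1$ and at most $2^b$ tuples. The defining constraints have total size at most $r(b+1)6^b$.

Every clause $C$ of $F$ is a disjunction $E_1\vee\dots\vee E_s$ of its nonempty parts in the different blocks, where $s\leq r$. Add the constraint with scope $(y_{E_1},\dots,y_{E_s})$ that allows all tuples except $(0,\dots,0)$. Its size is at most $r2^r$.

Each assignment to the variables of $F$ has exactly one extension that satisfies the defining constraints. This extension satisfies the constraint made for $C$ if and only if the assignment satisfies $C$. All tables can be written down by direct enumeration.
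\end{proof}

The opposite direction uses the standard description of a set of words by its prefixes.

\begin{lemma}\label{lem:trie}
A \CSP\ instance $I$ can be transformed in polynomial time into a CNF formula, with at most $n\lceil\log d\rceil$ variables and at most $|I|\lceil\log d\rceil$ clauses, that is satisfiable if and only if $I$ is consistent. For $d=2$ the time is $|I|\,n^{O(1)}$.
\end{lemma}

\begin{proof}
Encode each variable by $\lceil\log d\rceil$ bits. The table of a constraint $(S,R)$ becomes a nonempty set $W$ of binary words of length $|S|\lceil\log d\rceil$. For every proper prefix $u$ of a word in $W$, including the empty prefix, and every bit $a$ such that $ua$ is not a prefix of a word in $W$, add a clause that forbids the bits of $S$ to begin with $ua$.

A word satisfies these clauses if and only if it lies in $W$. Each $u$ contributes at most one clause, which gives the bound on their number. Bit patterns that encode no value are excluded, because every variable occurs in a scope. The clauses can be read off the prefix tree of $W$.
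\end{proof}

\begin{theorem}\label{thm:main}
Let $c\geq1$.
\begin{enumerate}
\item[(a)] \BCSP\ is solvable in time $2^{o(n)}|I|^c$ if and only if \SAT\ is solvable in time $2^{o(n)}m^c$.
\item[(b)] \BCSP\ has an $O(2^{\epsilon n}|I|^c)$-time algorithm for every $\epsilon>0$ if and only if \SAT\ has an $O(2^{\epsilon n}m^c)$-time algorithm for every $\epsilon>0$.
\item[(c)] Let $\lambda$ be nondecreasing and computable in time polynomial in $n$, with $3\leq\lambda(n)\leq n$ for large $n$. If \BCSP\ is solvable in time $O(2^{n/\lambda(n)}|I|^c)$, then \SAT\ is solvable in time $2^{O(n/\log\lambda(n))}m^c$.
\end{enumerate}
\end{theorem}

\begin{proof}
The ``if'' directions of (a) and (b) follow from Lemma~\ref{lem:trie} with $d=2$.

For the other directions, apply Lemma~\ref{lem:block} to a formula $F$, and let $N$ be the number of variables of the resulting instance $I$. Suppose that $I$ can be solved in time $a\,2^{N/3^b}|I|^c$, where $a\geq1$. Since $N/3^b\leq r\leq n/b+1$, we decide $F$ in time
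\begin{equation}\label{eq:time}
a\,2^{O(b)}\,n^{O(1)}\,2^{(c+1)n/b}\,m^c .
\end{equation}
This includes the construction of $I$, and the hidden constants depend only on $c$.

For (a), given $\ell$, take $b=2\lceil c+1\rceil\ell$ and run the algorithm for \BCSP, in the form~\eqref{eq:ell}, with parameter $3^b$. Then $a=f(3^b)$, and~\eqref{eq:time} is at most $f'(\ell)2^{n/\ell}m^c$ for a computable function $f'$. For (b), take $\ell=\lceil1/\epsilon\rceil$ and the same $b$, and use the algorithm that is assumed to exist for the exponent $3^{-b}$.

For (c), take $b=\lfloor\log_3\lambda(n)\rfloor$. As $N\geq n$, we have $\lambda(N)\geq3^b$, so~\eqref{eq:time} holds with constant $a$. The factor $2^{O(b)}n^{O(1)}$ is polynomial in $n$, and the bound follows.
\end{proof}

The equivalence does not depend on the domain. It also covers the representation studied by Traxler~\cite{Traxler08}, in which the input lists the domain and, for each constraint, the forbidden tuples.

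\begin{theorem}\label{thm:domain}
Each of the following problems is solvable in subexponential time if and only if SAT-ETH fails: \BCSP, \CSP, and \CSP\ with constraints given by forbidden tuples.
\end{theorem}

\begin{proof}
The first two problems contain \BCSP, and the third contains \SAT. By Theorem~\ref{thm:main}(a), a subexponential-time algorithm for any of them refutes SAT-ETH.

Conversely, each problem reduces in polynomial time to \SAT\ on $N=n\lceil\log d\rceil$ variables. For allowed tuples this is Lemma~\ref{lem:trie}. For forbidden tuples, encode the values in binary and take one clause for each forbidden tuple and one for each unused bit pattern of each variable. Since $n\leq N\leq2n\log d$, we have $2^{N/\mu(N)}\leq d^{2n/\mu(n)}$ for every positive nondecreasing $\mu$. Hence a factor $2^{o(N)}$ is $d^{o(n)}$.
\end{proof}

\section{Global constraints and number of violations}\label{sec:global}

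Lemma~\ref{lem:block} works because a clause needs to know only one bit about each block. In this section we show that $o(b)$ bits per block are just as good. We then allow some constraints to be violated.

An instance now consists of ordered Boolean variables $x_1,\dots,x_n$ and constraints $C_1,\dots,C_m$ from a class $\KK$. Each constraint has a description from which its truth value under a given assignment can be computed in polynomial time. A \emph{summary} of $C$ on a set $B$ of variables is a map $s$ on $\{0,1\}^B$ with the following property: if two assignments agree outside $B$, and their restrictions to $B$ have the same image under $s$, then they give $C$ the same truth value.

The class $\KK$ is \emph{compressible} if there are computable functions $g$ and $\sigma\geq2$, with $\log\sigma(b)=o(b)$, such that the following holds. Given $C\in\KK$, an integer $b$, and a set $B$ of at most $b$ consecutive variables, a summary of $C$ on $B$ with at most $\sigma(b)$ values can be computed in time $g(b)(n+|C|)^{O(1)}$. For every fixed $q$, the following classes are compressible.
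\begin{itemize}
\item Clauses. The summary tells whether a literal in $B$ is true.
\item Constraints $\sum_i a_ix_i\in A$, where the integer coefficients of each constraint take at most $q$ distinct nonzero values, and $A$ is an interval, a residue class, or a listed set. The summary is the partial sum over $B$, which takes at most $(b+1)^q$ values. This class covers cardinality and parity constraints on literals, and linear inequalities with bounded coefficients.
\item Layered binary decision diagrams that read $x_1,\dots,x_n$ in this order and have at most $q$ nodes per layer. The summary is the induced map from the layer where $B$ begins to the layer after $B$. It takes at most $q^q$ values.
\end{itemize}

\begin{lemma}\label{lem:summary}
If \BCSP\ is solvable in subexponential time, then so is the consistency problem for every compressible class $\KK$.
\end{lemma}

\begin{proof}
Let the integer $c\geq1$ bound the degree of the assumed algorithm, and let an instance $I$ over $\KK$ and an integer $\ell$ be given. Compute $b$ such that $h=\lceil\log\sigma(b)\rceil$ satisfies $h/b\leq1/(2c\ell)$. Split the variables into $r=\lceil n/b\rceil$ blocks $B_1,\dots,B_r$ of at most $b$ consecutive variables.

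We build a \BCSP\ instance $I'$ that contains $x_1,\dots,x_n$. For every $i$ and every function $\phi\colon\{0,1\}^{B_i}\to\{0,1\}$, add a variable $y_{i,\phi}$, together with a defining constraint which states that $y_{i,\phi}$ is the value of $\phi$. There are $N\leq(1+2^{2^b})n$ variables. Every assignment $x$ to the original variables has a unique extension that satisfies the defining constraints.

Consider a constraint $C$ of $I$. Compute summaries $s_1,\dots,s_r$ of $C$ on the blocks, and encode their values by $h$ bits. Every bit of $s_i$ is one of the functions $\phi$ on $B_i$. Let $S_C$ consist of the corresponding variables $y_{i,\phi}$, without repetitions. Write $\tau_C(x)$ for the tuple that the extension of $x$ gives to $S_C$. Then $\tau_C(x)=\tau_C(x')$ if and only if $x$ and $x'$ have the same summary on every block. In that case they give $C$ the same truth value, as we see by changing $x$ into $x'$ one block at a time. Hence the table
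\[
R_C=\{\tau_C(x): x\text{ satisfies }C\}
\]
contains $\tau_C(x)$ if and only if $x$ satisfies $C$. We add $(S_C,R_C)$ to $I'$. It follows that $I'$ is consistent if and only if $I$ is.

To compute $R_C$, choose one assignment to $B_i$ for each value of $s_i$, and evaluate $C$ on all combinations of these representatives. There are at most $2^{hr}\leq2^h2^{n/(2c\ell)}$ combinations. So the size of $I'$ and the time to build it are at most $f_1(\ell)2^{n/(2c\ell)}|I|^{O(1)}$ for a computable $f_1$. Solve $I'$ by the algorithm~\eqref{eq:ell} with parameter $\ell'=2\ell(1+2^{2^b})$. As $N/\ell'\leq n/(2\ell)$, the total time is $f_2(\ell)2^{n/\ell}|I|^{O(1)}$, where $f_2$ is computable and the degree does not depend on~$\ell$.
\end{proof}

Guessing which $t$ constraints are violated would take about $m^t$ branches, and naming them would take about $t\log m$ variables. We avoid both by using $O(t)$ variables to describe a perfect hash function for the violated constraints. The hash function is the cascade of bit arrays of M\"uller et al.~\cite{MSSZ14}, preceded by the universe reduction of Fredman, Koml\'os and Szemer\'edi~\cite{FKS84}.

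\begin{lemma}\label{lem:hash}
Given an instance $I$ with constraints $C_1,\dots,C_m$ and an integer $1\leq t\leq m$, one can list in time $2^{O(\log^2(2t))}|I|^{O(1)}$ a family of instances with at most $n+9t$ variables each, such that some assignment violates at most $t$ constraints of $I$ if and only if a listed instance is consistent. Each constraint of a listed instance is either a cardinality constraint on the new variables, or the disjunction of at most two of the $C_j$ with a clause on the new variables.
\end{lemma}

\begin{proof}
For positive integers $u$ and $s$, take a prime $p$ with $u<p\leq2u$. Let $\mathcal H(u,s)$ be the family of maps $j\mapsto(aj\bmod p)\bmod s$ on $\{0,\dots,u\}$, for $1\leq a<p$. Two distinct arguments $j,j'$ collide under at most a $2/s$ fraction of these maps. Indeed, in a collision $(aj\bmod p)-(aj'\bmod p)$ is one of at most $2(p-1)/s$ nonzero multiples of $s$, and this difference determines~$a$.

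Put $\rho=\lfloor\log t\rfloor$ and $s_i=\lceil4t/2^i\rceil$ for $0\leq i\leq\rho$, so that $\sum_is_i\leq9t$. We list one instance for every choice of $\pi\in\mathcal H(m,t^2)$ and of $\pi_i\in\mathcal H(t^2,s_i)$ for $0\leq i\leq\rho$. There are at most $2m(2t^2)^{\rho+1}$ choices. Put $h_i=\pi_i\circ\pi$. The instance has new variables $z_{i,v}$ for $0\leq i\leq\rho$ and $0\leq v<s_i$, and the following constraints:
\begin{enumerate}
\item[(i)] $\sum_{i,v}z_{i,v}\leq t$;
\item[(ii)] $C_j\vee\bigvee_{i}z_{i,h_i(j)}$, for every $j$;
\item[(iii)] $C_j\vee C_{j'}\vee\neg z_{i,h_i(j)}\vee\bigvee_{i'<i}\bigl(z_{i',h_{i'}(j)}\vee z_{i',h_{i'}(j')}\bigr)$, whenever $j\neq j'$ and $h_i(j)=h_i(j')$.
\end{enumerate}
Call the first true variable among $z_{0,h_0(j)},\dots,z_{\rho,h_\rho(j)}$ the \emph{cell} of $j$. Then (ii) says that every violated constraint has a cell, and (iii) says that no two violated constraints have the same cell. By (i), a solution violates at most $t$ of the $C_j$.

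Conversely, suppose that an assignment violates the constraints with indices in $V_0$, where $|V_0|\leq t$. A random $\pi$ has on average at most $\binom t2\cdot2/t^2<1$ colliding pairs in $V_0$, so we can fix a $\pi$ that is injective on $V_0$. Suppose that $V_i\subseteq V_0$ is defined and $|V_i|\leq t/2^i$. Under a random $\pi_i$, each element of $V_i$ shares its $h_i$-value with another element of $V_i$ with probability at most $2|V_i|/s_i\leq1/2$. Fix $\pi_i$ so that the set $V_{i+1}$ of such elements has size at most $|V_i|/2$. At the end, $V_{\rho+1}$ is empty.

Set $z_{i,v}=1$ if and only if exactly one element of $V_i$ has $h_i$-value $v$. An index $j\in V_i\setminus V_{i+1}$ collides at all earlier levels, so its cell is $z_{i,h_i(j)}$. These cells are distinct, and they are the only true new variables. Hence (i)--(iii) hold.
\end{proof}

\begin{theorem}\label{thm:global}
Let $\KK$ be compressible. If \BCSP\ is solvable in subexponential time, then one can decide in time $2^{o(n+t)}|I|^{O(1)}$ whether an instance $I$ over $\KK$ has an assignment that violates at most $t$ constraints. The converse holds if $\KK$ contains all clauses, with descriptions computable in polynomial time.
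\end{theorem}

\begin{proof}
The case $t=0$ is Lemma~\ref{lem:summary}, and the case $t>m$ is trivial. Otherwise apply Lemma~\ref{lem:hash}, and order the new variables after the old ones. The constraints that arise form a compressible class. A cardinality constraint has summaries with $b+1$ values, and a disjunction is summarized by the summaries of its parts, which gives at most $2\sigma(b)^2$ values. By Lemma~\ref{lem:summary}, each listed instance is solved in time $2^{o(n+t)}|I|^{O(1)}$. The factor $2^{O(\log^2(2t))}$ is absorbed in this bound. The converse follows by taking $t=0$ and applying Theorem~\ref{thm:main}(a).
\end{proof}

In particular, for every fixed $q\geq1$, the feasibility of $Ax\geq v$ over $x\in\{0,1\}^n$, where $A$ has entries in $\{-q,\dots,q\}$, is decidable in subexponential time if and only if SAT-ETH fails.

\section{Disjunctions of short terms}\label{sec:dnf}

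We now turn to nonuniform subexponential time. Fix $k\geq1$. A \emph{term} is a nonempty set of at most $k$ literals, and it is true if all its literals are. An instance of \DNFCSP\ consists of constraints $C_1,\dots,C_m$ on $n$ Boolean variables, each of which is a disjunction of terms. For $k=1$ this is \SAT. For $k\geq2$ a term can join any two blocks, so the preceding method does not apply.

Schuler's procedure relies on the fact that at most $n$ literals can be found false. The number of false terms can be of order $n^k$. We therefore store the false terms that we find, and keep the store sparse by the branching rule of the Sparsification Lemma~\cite{IPZ01}. The proof of Lemma~\ref{lem:steps} adapts the analysis of that rule in~\cite{IPZ01} to terms that arrive one at a time.

Let $\alpha\geq2$ be an integer. For $1\leq j\leq k$ define
\[
\beta_1=2,\qquad \theta_j=\alpha\beta_j,\qquad
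\beta_j=4\theta_{j-1}+2\sum_{i=1}^{j-1}\beta_i\theta_{j-i}\quad(j\geq2),
\]
and put $\beta=\beta_1+\dots+\beta_k$. For fixed $k$, the number $\beta$ is a polynomial in $\alpha$.

A \emph{store} $G$ is a set of terms none of which contains another. A term is \emph{dead} if it contains a member of $G$, and \emph{live} otherwise. To \emph{add} a live term means to insert it into $G$ and to delete the members that strictly contain it. Dead terms stay dead, so no term is added twice. For a term $H$ and $|H|<j\leq k$, let $\deg_j(H)$ be the number of members of $G$ of size $j$ that contain $H$. The pair $(H,j)$ is \emph{heavy} if $\deg_j(H)\geq\theta_{j-|H|}$.

A \emph{step} on a constraint $C$ asks for the truth value of at most one term. It proceeds as follows, with ties broken by a fixed rule.
\begin{enumerate}
\item If there is a heavy pair, choose one, $(H,j)$, with $j$ minimum and, subject to this, $|H|$ maximum. Ask for the value of $H$. If $H$ is false, add $H$. If $H$ is true, add $T\setminus H$ for every member $T$ of size $j$ that contains $H$ at the start of the step. We call the latter case a \emph{petal step}.
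\item Otherwise, if $C$ has no live term, \emph{reject}.
\item Otherwise, ask for the value of the first live term of $C$. If it is true, \emph{accept}. If it is false, add it.
\end{enumerate}
The terms added in case~1 are live, because they are nonempty proper subsets of members of $G$. Those added in one petal step are distinct and of equal size, so they can be added one after another. A step that neither accepts nor rejects is called \emph{productive}. It adds at least one term.

\begin{lemma}\label{lem:steps}
A sequence of productive steps that starts from the empty store has length at most $\beta n$ and contains at most $kn/\alpha$ petal steps. The steps may be on different constraints.
\end{lemma}

\begin{proof}
We first show that $\deg_j(H)\leq2\theta_{j-|H|}$ at all times. Consider a step that adds terms of size $j$. Either there is no heavy pair, or the step chooses a pair $(H',j')$ with $j'>j$ and $j'$ minimum. In both cases $\deg_j(H)<\theta_{j-|H|}$ before the step. A step other than a petal step raises $\deg_j(H)$ by at most one. In a petal step we have $j=j'-|H'|$. If any added term contains $H$, then $H$ is disjoint from $H'$, and the number of such terms is $\deg_{j'}(H\cup H')$. By the maximality of $|H'|$, this number is less than $\theta_{j'-|H'|-|H|}=\theta_{j-|H|}$. This proves the bound.

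Let $a_j$ be the number of terms of size $j$ that are ever added. There are $2n$ literals, so $a_1\leq2n$. For $j\geq2$, the degree bound for single literals shows that at most $4\theta_{j-1}n$ terms of size $j$ remain at the end. Every other term of size $j$ was deleted when a term of some size $i<j$ was added, and one such addition deletes at most $2\theta_{j-i}$ of them. By induction,
\[
a_j\leq4\theta_{j-1}n+2\sum_{i<j}a_i\theta_{j-i}\leq\beta_jn .
\]
So there are at most $\beta n$ steps. A petal step that adds terms of size $i$ adds at least $\theta_i=\alpha\beta_i$ of them. Hence there are at most $n/\alpha$ such steps for each $i$.
\end{proof}

\begin{lemma}\label{lem:dnf}
For every $k\geq1$ and $0<\eta<1$ there is a constant $K$ with the following property. Given an instance $I$ of \DNFCSP, one can list at most $2^{\eta n}(m+1)^K$ instances of \BCSP, each with at most $n$ variables and of size $O(4^{\eta n}nm)$, such that $I$ is consistent if and only if a listed instance is. The time is $8^{\eta n}(m+1)^K|I|^{O(1)}$.
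\end{lemma}

\begin{proof}
Choose $\alpha$ so large that $(e\alpha\beta/k)^{k/\alpha}\leq2^\eta$, which is possible because $\beta$ is polynomial in $\alpha$. Put $w=\lceil\eta n/k\rceil$ and $K=\lceil\beta k/\eta\rceil$.

We first describe how to verify a solution $x$ of $I$, with all questions answered according to $x$. Start from the empty store and treat $C_1,\dots,C_m$ in turn. A \emph{round} performs steps on the current constraint until a step accepts or rejects, or until $w$ productive steps have been made. If the round accepts, restore the store to its state at the beginning of the round, and pass to the next constraint. If it makes $w$ productive steps, we call it \emph{kept}. In that case the changes to the store remain, and a new round starts on the same constraint.

Every added term is false under $x$. For a petal step this holds because $T$ is false and $H$ is true. Thus all dead terms are false, and since $x$ is a solution, no step rejects. The kept rounds together form a sequence as in Lemma~\ref{lem:steps}. So there are at most $\beta n/w\leq K$ of them, and every constraint is eventually accepted.

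The \emph{record} of $x$ consists of the nondecreasing list of the indices of the constraints in the kept rounds, and of the positions of the petal steps among the steps of these rounds. In a productive step, the answer is ``true'' exactly when the step is a petal step. The record therefore allows us to replay all kept rounds without knowing $x$. In particular, it determines for each $j$ the store $G_j$ after all kept rounds on $C_1,\dots,C_j$. The accepting round on $C_j$ starts from $G_j$. By Lemma~\ref{lem:steps}, the number of candidates for the record is at most
\[
(m+1)^K\sum_{i\leq kn/\alpha}\binom{\beta n}{i}\leq(m+1)^K(e\alpha\beta/k)^{kn/\alpha}\leq(m+1)^K2^{\eta n}.
\]

The reduction replays every candidate, and discards it if one of its steps is not productive. For a remaining candidate and each $j$, consider a single round on $C_j$ that starts from $G_j$, with the assignment unknown. Answering each question by reading the variables of the term turns this round into a decision tree of depth at most $kw$. For each leaf at which the round does not accept, create a table that forbids just the partial assignment leading to that leaf. If this partial assignment is empty, discard the candidate. The tables for $j=1,\dots,m$ form the instance listed for the candidate. Its size is at most $m\,kw\,4^{kw}=O(4^{\eta n}nm)$, and it is built in time $4^{\eta n}|I|^{O(1)}$.

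A solution of $I$ satisfies the instance listed for its own record. Conversely, a solution of any listed instance reaches an accepting leaf in each of the $m$ trees. A round accepts only after it finds a true term of its constraint, so this assignment satisfies $I$.
\end{proof}

\begin{theorem}\label{thm:dnf}
For every fixed $k\geq1$, \BCSP\ is solvable in nonuniform subexponential time if and only if \DNFCSP\ is.
\end{theorem}

\begin{proof}
The ``if'' direction follows from Lemma~\ref{lem:trie}, since a clause is a disjunction of terms. For the other direction, let $0<\epsilon<1$, and take an algorithm for \BCSP\ with running time $O(2^{\epsilon n/2}|I|^c)$, where $c\geq1$ may depend on $\epsilon$. Apply Lemma~\ref{lem:dnf} with a rational $\eta\leq\epsilon/(4c+2)$, and run this algorithm on every listed instance. The total time is
\[
2^{\epsilon n/2+(2c+1)\eta n}\,|I|^{O(K+c)}\leq2^{\epsilon n}|I|^{O(K+c)} .\qedhere
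\]
\end{proof}

\section{Number of new variables}\label{sec:lower}

Lemma~\ref{lem:block} divides the width by $b$ at the price of a factor exponential in $b$ in the number of variables. This is the source of the logarithm in Theorem~\ref{thm:main}(c). We show that the price cannot be avoided if clauses are translated independently of the formula, even with branching and with tables of large arity.

An \emph{$(N,T,L)$-translation} for $n$ variables consists of maps $\Gamma_1,\dots,\Gamma_L$. Each map assigns to every clause over $x_1,\dots,x_n$ a set of constraints over Boolean variables $y_1,\dots,y_N$, each with at most $T$ tuples. We require, for every nonempty CNF formula $F$ over $x_1,\dots,x_n$, that $F$ is satisfiable if and only if $\bigcup_{C\in F}\Gamma_i(C)$ is consistent for some $i$. The number of constraints, their arity, and the time to compute them are unrestricted. Reductions that adapt to the formula or to its length, such as Schuler's, are not translations in this sense.

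We use a fact known from the algebraic proof of the Sauer--Shelah lemma~\cite{Smolensky97}.

\begin{lemma}\label{lem:degree}
Let $D\geq0$ be an integer, and let $A\subseteq\{0,1\}^s$ have fewer than $2^{D+1}$ elements. Every real function on $A$ agrees on $A$ with a multilinear polynomial of degree at most $D$.
\end{lemma}

\begin{proof}
Every function on $A$ is given by some multilinear polynomial. Consider a monomial on a set $J$ of more than $D$ variables. Some pattern in $\{0,1\}^J$ occurs in no element of $A$. The indicator polynomial of this pattern vanishes on $A$, and its only term of degree $|J|$ is the given monomial, up to sign. So the monomial agrees on $A$ with a polynomial of lower degree. Repeat until no such monomial is left.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\leq1/2$. Every $(N,T,L)$-translation for $n$ variables with $T+1\leq2^{\epsilon n}$ and $L\leq2^{\epsilon n}$ satisfies
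\[
N\geq\frac{\epsilon}{2e}\,2^{1/\epsilon}\,n .
\]
For all sufficiently large $n$ there is such a translation with $L=1$ and $N\leq3^{1+1/\epsilon}n$.
\end{theorem}

\begin{proof}
For the upper bound, use the construction of Lemma~\ref{lem:block} with $b=\lfloor1/\epsilon\rfloor+1$, and include all defining constraints in the image of every clause. No table has more than $\max\{2^{\lceil n/b\rceil},2^b\}$ tuples, and $1/b<\epsilon$.

For the lower bound, let $C_p$ be the clause that is falsified only by the assignment $p\in\{0,1\}^n$. The formula $\{C_q:q\neq p\}$ is satisfiable. So there are an index $i(p)$ and a point $y^p\in\{0,1\}^N$ that satisfies $\Gamma_{i(p)}(C_q)$ for all $q\neq p$. The formula consisting of all the $C_q$ is unsatisfiable, so $y^p$ violates some constraint $(S_p,R_p)\in\Gamma_{i(p)}(C_p)$.

Choose a set $P$ of at least $2^n/L$ assignments $p$ that have the same index $i(p)$. For distinct $p,q\in P$, the restriction of $y^q$ to $S_p$ lies in $R_p$, whereas the restriction of $y^p$ does not. Apply Lemma~\ref{lem:degree}, with $D=\lfloor\epsilon n\rfloor$, to the set formed by $R_p$ and the restriction of $y^p$. We obtain a multilinear polynomial $g_p$ in $y_1,\dots,y_N$, of degree at most $\epsilon n$, such that $g_p(y^p)=1$ and $g_p(y^q)=0$ for all $q\in P\setminus\{p\}$. These polynomials are linearly independent, and therefore
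\[
2^{(1-\epsilon)n}\leq|P|\leq\sum_{j\leq\epsilon n}\binom Nj .
\]
The sum is at most $2^N$, so $N\geq(1-\epsilon)n\geq\epsilon n$. Hence the sum is also at most $(eN/(\epsilon n))^{\epsilon n}$. Taking roots gives $eN/(\epsilon n)\geq2^{1/\epsilon-1}$, as claimed.
\end{proof}

\section{Conclusion}

We have shown that tables and clauses lead to the same question about subexponential time. In each row of the following table, the stated running time is achievable if and only if \BCSP\ has a subexponential-time algorithm of the stated kind.

\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Problem & Running time & \BCSP & Result\\
\midrule
\SAT & $2^{o(n)}m^c$ & uniform, degree $c\geq1$ & Theorem~\ref{thm:main}\\
\CSP, allowed or forbidden tuples & $d^{o(n)}|I|^{O(1)}$ & uniform & Theorem~\ref{thm:domain}\\
0-1 programs, bounded coefficients & $2^{o(n)}|I|^{O(1)}$ & uniform & Theorem~\ref{thm:global}\\
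\textsc{Max-Sat}, at most $t$ false clauses & $2^{o(n+t)}m^{O(1)}$ & uniform & Theorem~\ref{thm:global}\\
\DNFCSP, fixed $k$ & $2^{\epsilon n}|I|^{c(\epsilon)}$, all $\epsilon>0$ & nonuniform & Theorem~\ref{thm:dnf}\\
\bottomrule
\end{tabular}
\end{center}

Our results do not decide whether $\mathrm{FPT}=\mathrm{W}[1]$ implies the failure of SAT-ETH, a question recently recalled by Koana and Kumabe~\cite{KK26}. By Theorem~\ref{thm:main}, it suffices to answer it for constraints given as tables. We also do not know whether Theorem~\ref{thm:dnf} has a uniform version for $k\geq2$, or whether Theorem~\ref{thm:global} extends to inequalities with arbitrary coefficients.

\end{document}
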